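\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\delta_{\mathrm{diag}}}
\newcommand{\doff}{\delta_{\mathrm{off}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ber}{Ber}

\title{Implicit Regularization Paths without Freeness:\\ A Necessary and Sufficient Condition}
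\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Patil (2024) showed that ridge regression on weighted observations is asymptotically equivalent to unweighted ridge regression with another penalty, provided that the weights and the features are infinitesimally free.
For i.i.d.\ and exchangeable weights, which include subsampling and the bootstrap, we replace this assumption by a condition that is both necessary and sufficient.
The condition concerns one number $\delta$, computed from one ridge hat matrix: the leverage scores must be nearly equal, and the off-diagonal entries must be small in fourth moment.
For an arbitrary fixed dataset with bounded residuals and total weight $k$, we prove the equivalence with error $O(\delta+k^{-1/2})$, and we prove a lower bound of order $\delta^2$.
When the leverage scores are unequal, the path equation remains valid if it is imposed on each observation separately.
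This gives a sampling rule that restores the equivalence with ordinary ridge regression.
As a by-product, we characterize the real tight frames whose random subsets have MANOVA spectra.
\end{abstract}

\section{Introduction}

A common way to use a pretrained network is to fit ridge regression on its features, often on a subsample or a bootstrap sample of the data.
Such resampling acts as additional ridge regularization.
Patil and Du \cite{PD} made this precise for linear transformations of i.i.d.\ features.
Du and Patil \cite[Theorem 1]{DP} then treated general features and a general weight matrix $W$.
They showed that the weighted estimator with penalty $\lambda$ is equivalent to the unweighted estimator with penalty $\mu$ along the path
\[
\lambda=\mu/\cS_{W^\top W}\bigl(-\df(\hb_{I,\mu})/n\bigr),
\]
where $\cS$ is the $S$-transform and $\df$ denotes effective degrees of freedom.

Their hypothesis is that $W^\top W$ and the Gram matrix are asymptotically infinitesimally free.
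This is a property of an infinite sequence of matrices.
It gives no error bound for the dataset at hand and, as they point out, it is hard to check.
It is also not clear whether it is needed, or what happens when it fails.

This paper answers these questions for independent and exchangeable weights.
The data are fixed and arbitrary, and only the weights are random.
Table~\ref{tab} compares the results with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Equivalences between resampled and full-data regression ($k$ is the subsample size).}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Condition on the features & Error & Condition necessary?\\
\midrule
\cite{PD} & linear in i.i.d.\ entries & $o(1)$ & no\\
\cite{DP} & infinitesimally free from the weights & $o(1)$ & no\\
\cite{NLLM,NGDL} & fixed, $k\gtrsim \df\log\df$ & a power of $\df/k$ & --\\
Theorems \ref{thm:main}, \ref{thm:converse}, \ref{thm:exch} & fixed, $\delta$ small & $\delta+k^{-1/2}$ & yes\\
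Theorem \ref{thm:local} & fixed, unequal leverage allowed & $\doff+k^{-1/2}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of results and paper outline}

\begin{itemize}
\item \emph{Paths without freeness.}
In Section~\ref{sec:paths} we bound the error of the path equivalence at finite $n$ in terms of a computable defect $\delta$ (Theorem~\ref{thm:main}).
A lower bound (Theorem~\ref{thm:converse}) shows that the equivalence holds if and only if $\delta\to0$ (Corollary~\ref{cor:iff}).
This can happen without freeness.

\item \emph{Leverage-corrected paths.}
Theorem~\ref{thm:local} identifies the equivalent estimator when the leverage scores or the weight distributions vary across observations.

\item \emph{Examples and risk.}
Section~\ref{sec:weights} covers sampling without replacement, the bootstrap, non-diagonal weights and nonpositive penalties.
Section~\ref{sec:features} covers independent features and tight frames.
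Section~\ref{sec:risk} gives a finite-sample risk equivalence for ensembles.
\end{itemize}

The main step is Lemma~\ref{lem:prop}.
A leave-one-out argument needs the leverage scores of the \emph{reweighted} data to concentrate, and for fixed features no concentration inequality for quadratic forms is available.
We deform constant weights into the random weights, and track the leverage errors together with the fourth powers of the off-diagonal entries.
Their sum satisfies a closed Gr\"onwall inequality whose constant does not depend on the dimensions.

\subsection{Related literature}

\emph{Equivalences for random features.}
The proof in \cite{DP} rests on the free sketching theorem of LeJeune et al.\ \cite{LPJBT}.
We do not use that theorem.
Lam, D\"ornemann and Dette \cite{LDD} recently proved central limit theorems for subsampled ridge regression with linear features.

\emph{Sampling from fixed data.}
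Niu et al.\ \cite{NLLM} describe the bias of a subsampled inverse covariance by a diagonal fixed-point equation and correct it using leverage scores.
The sequel \cite{NGDL} treats least squares, and gives an example in which no scalar correction removes the bias.
Liu and Sch\"afer \cite{LS} study higher-order debiasing of sketched ridge regression.
These results need no condition on the off-diagonal entries.
However, their bounds are powers of the ratio of (effective) dimension to $k$, so they do not vanish in the proportional regime of \cite{DP}.
Exact identities are known for determinantal sampling \cite{DLM}.
The observation-wise equation in Theorem~\ref{thm:local} is a form of the coherent potential approximation \cite{Soven}, and Malzahn and Opper \cite{MO} derived equations of this kind for the bootstrap by the replica method.
Our contribution there is the error bound.

\emph{Deterministic matrices and random diagonals.}
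Freeness is known for matrices with entries of size about $n^{-1/2}$; see \cite{AF}, and Kunisky's proof \cite{Kun} of a conjecture from \cite{HZG}.
Our condition requires no rate of decay.
Yaskov \cite{Yas} characterized the Marchenko--Pastur law through concentration of quadratic forms in a random resolvent, and the positivity argument in our converse is in the same spirit.
Controlling resolvent entries along an interpolation is an idea from the theory of local laws \cite{KY,vSW}.

\section{Preliminaries}

Fix a nonzero feature matrix $\Phi\in\RR^{n\times p}$ with rows $\phi_i^\top$, and a response $y\in\RR^n$.
Put $G=\Phi\Phi^\top/n$ and $G_W=WGW^\top$.
For $\lambda>0$, let
\[
\hb_{W,\lambda}=(\Phi^\top W^\top W\Phi+n\lambda I)^{-1}\Phi^\top W^\top Wy,
\qquad
\df(\hb_{W,\lambda})=\tr[G_W(G_W+\lambda I)^{-1}].
\]
For $\lambda\le0$ the inverse is read as a pseudoinverse.
Unless stated otherwise, $W^\top W=\diag(w_1,\dots,w_n)$.
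We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_n=\|x\|/\sqrt n$.

For a target penalty $\mu>0$, the hat matrix, mean leverage and residual of the full-data fit are
\[
H=G(G+\mu I)^{-1},\qquad h=\tr[H]/n=\df(\hb_{I,\mu})/n,\qquad e=(I-H)y.
\]
We define the \emph{defect} $\delta\ge0$ by
\begin{equation}\label{eq:delta}
\delta^2=\dd^2+\doff^2,\qquad
\dd^2=\frac1{nh^2}\sum_i(H_{ii}-h)^2,\qquad
\doff^2=\frac1{nh^3}\sum_{i\ne j}H_{ij}^4 .
\end{equation}
Since $\sum_{i,j}H_{ij}^2\le nh$, we have $\doff\le\max_{i\neq j}|H_{ij}|/h$.

Large residuals are measured by $r(B)=\|(|e|-B)_+\|_n$, which vanishes for $B\ge\|e\|_\infty$.
Along a sequence of problems, the residuals are \emph{uniformly square integrable} if $\lim_{B\to\infty}\limsup_n r(B)=0$.
A bounded empirical moment of any order above two suffices.

Let $\nu$ be a law on $[0,\infty)$ with mean $\bar w>0$.
For $0<h<1-\nu(\{0\})$, its $S$-transform is given by
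\begin{equation}\label{eq:S}
\cS_\nu(-h)=\frac{\gamma(1-h)}{h},\qquad\text{where $\gamma>0$ solves}\quad\int\frac{\gamma x}{1+\gamma x}\,d\nu(x)=h,
\end{equation}
and $\cS_\nu(0)=1/\bar w$.
We say that $(\lambda,\mu)$ is \emph{on the path} if $h<1-\nu(\{0\})$ and
\begin{equation}\label{eq:path}
\lambda=\mu/\cS_\nu(-h).
\end{equation}
This is the part of the path of \cite{DP} on which both penalties are positive.

\begin{assumption}[Scale]\label{asm}
For some $\kappa\ge1$, we have $\max_iG_{ii}\le\kappa\lambda$ and $0<\int x^8\,d\nu\le\kappa\int x\,d\nu<\infty$.
\end{assumption}

This allows unbounded $\|G\|$, unbounded weights and arbitrarily small $\bar w$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

\section{Implicit regularization paths}\label{sec:paths}

The first result holds for every $n$, $p$, $\Phi$ and $y$.

\begin{theorem}[Paths without freeness]\label{thm:main}
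Let $w_1,\dots,w_n$ be i.i.d.\ with law $\nu$, and put $k=n\bar w$.
Suppose that $(\lambda,\mu)$ is on the path and that Assumption~\ref{asm} holds.
Then, for every unit vector $c\in\RR^p$ and every $B\ge0$,
\begin{align}
\bigl(\E|c^\top(\hb_{W,\lambda}-\hb_{I,\mu})|^2\bigr)^{1/2}&\lesssim\mu^{-1/2}\bigl\{B(\delta+k^{-1/2})+r(B)\bigr\},\label{eq:est}\\
\|\E\hb_{W,\lambda}-\hb_{I,\mu}\|&\lesssim\mu^{-1/2}\bigl\{B\delta+r(B)\bigr\},\label{eq:bias}\\
k^{-1}\,\E|\df(\hb_{W,\lambda})-\df(\hb_{I,\mu})|&\lesssim\delta+k^{-1/2}.\label{eq:df}
\end{align}
\end{theorem}

The terms $k^{-1/2}$ and $r(B)$ in \eqref{eq:est} are both needed.
Take $\Phi=\sqrt nI$, so that $\delta=0$, and fix a nondegenerate $\nu$.
For $y=(1,\dots,1)^\top$ and $c=y/\sqrt n$, we get $c^\top\hb_{W,\lambda}=n^{-1}\sum_iw_i/(w_i+\lambda)$, which fluctuates on the scale $k^{-1/2}$.
For $c=(1,0,\dots,0)^\top$ and $y=\sqrt nc$, we get $w_1/(w_1+\lambda)$, which does not concentrate although $\|y\|_n=1$.

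The defect is needed as well.
To state this, define the mean resolvent error
\[
\cE=(G+\mu I)^{-1}-\E\bigl[W^\top(G_W+\lambda I)^{-1}W\bigr].
\]

\begin{theorem}[Converse]\label{thm:converse}
In the setting of Theorem~\ref{thm:main}, suppose also that $\|G\|\le\kappa\lambda$, $h\ge1/\kappa$ and $\Var(w_1)\ge1/\kappa$.
Then
\begin{equation}\label{eq:lower}
\delta^2\lesssim\sqrt\mu\sup_{y:\,\|e\|_\infty\le1}\|\E\hb_{W,\lambda}-\hb_{I,\mu}\|\lesssim\delta .
\end{equation}
Moreover, there is $\theta\in[0,\kappa]$ such that
\begin{equation}\label{eq:trace}
n^{-1}\tr[(G+\theta G^2/\lambda)\,\cE]\asymp\delta^2 .
\end{equation}
\end{theorem}

\begin{corollary}[Characterization]\label{cor:iff}
Consider a sequence of problems as in Theorem~\ref{thm:converse}, with $\kappa$ and $\mu$ fixed and $n\to\infty$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $\delta\to0$.
\item[(ii)] $c^\top(\hb_{W,\lambda}-\hb_{I,\mu})\to0$ in probability, for all sequences of unit vectors $c$ and of responses $y$ with uniformly square integrable residuals.
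\item[(iii)] $\tr[G\cE]/n\to0$ and $\tr[G^2\cE]/n\to0$.
\end{enumerate}
\end{corollary}

In \cite{DP}, freeness is used to obtain an equivalence between $W^\top(G_W+\lambda I)^{-1}W$ and $(G+\mu I)^{-1}$.
Testing it against $G/n$ and $G^2/n$ gives (iii).
So, in this setting, our condition holds whenever their argument applies.

The reverse is false.
Let $F$ be the orthogonal Sylvester--Hadamard matrix of order $n/2$, and set $H=\frac12I+\frac14(F\oplus0)$ and $G=\mu H(I-H)^{-1}$.
Then $\delta=O(n^{-1/2})$.
But $I\oplus0$ is a fixed polynomial in $G$ and commutes with $W^\top W$, so even ordinary asymptotic freeness fails.

The two parts of $\delta$ play different roles.
The part $\dd$ disappears if \eqref{eq:path} is imposed on each observation separately.
For $A=\diag(a_1,\dots,a_n)\succ0$, let $H^A=G_{A^{1/2}}(G_{A^{1/2}}+\lambda I)^{-1}$.

\begin{theorem}[Leverage-corrected paths]\label{thm:local}
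Let $\lambda>0$, and let the $w_i$ be independent with laws $\nu_i$ that each satisfy Assumption~\ref{asm}.
Put $k=\sum_i\E w_i$.
\begin{enumerate}
\item[(a)] The system $a_i=1/\cS_{\nu_i}(-H^A_{ii})$, $1\le i\le n$, has a solution.
For any solution, \eqref{eq:est}--\eqref{eq:df} hold with $\hb_{A^{1/2},\lambda}$ in place of $\hb_{I,\mu}$, where now $e=y-\Phi\hb_{A^{1/2},\lambda}$ and
\[
\mu=\frac{n\lambda}{\tr A},\qquad
\delta^2=\frac1{\tr A}\sum_{i\ne j}\frac{(H^A_{ij})^4}{a_ia_j},\qquad
r(B)^2=\frac1{\tr A}\sum_ia_i(|e_i|-B)_+^2 .
\]
\item[(b)] Let $\mu\ge\lambda$, and let $w_i\sim\Ber(\pi_i)$, where
\begin{equation}\label{eq:design}
(1-H_{ii})(1-\lambda/\mu)=1-\pi_i .
\end{equation}
Then \eqref{eq:est}--\eqref{eq:df} hold for the ordinary ridge estimator $\hb_{I,\mu}$, with $\doff$ in place of $\delta$.
\end{enumerate}
\end{theorem}

Thus uniform resampling of data with unequal leverage imitates a \emph{weighted} ridge regression.
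The sampling rule \eqref{eq:design} undoes this effect without rescaling the sampled rows.

\subsection{Examples of weight matrices}\label{sec:weights}

Independence of the weights can be relaxed to exchangeability.
Let $\nu_w$ be the empirical law of $w_1,\dots,w_n$, and let $\cW_1$ be the Wasserstein distance.

\begin{theorem}[Exchangeable weights]\label{thm:exch}
Let $\nu,\lambda,\mu$ be as in Theorem~\ref{thm:main}, with $k\ge1$.
Let $w\in[0,\infty)^n$ be exchangeable, and put $\varepsilon=\E\cW_1(\nu_w,\nu)/\bar w$.
Then
\[
\E|c^\top(\hb_{W,\lambda}-\hb_{I,\mu})|\lesssim\mu^{-1/2}\bigl\{B(\delta+k^{-1/2})+r(B)+\|y\|_n(\varepsilon+k^{-1/2})\bigr\},
\]
and \eqref{eq:df} holds with $\delta+\varepsilon$ in place of $\delta$.
If $\varepsilon\to0$, Corollary~\ref{cor:iff} holds for these weights, with the variance condition imposed on $\nu$.
\end{theorem}

\begin{itemize}
\item \textbf{Sampling $k$ points without replacement.}
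Here $\nu=\Ber(k/n)$ and $\varepsilon=0$.
The path is that of \cite[Theorem 2]{DP}, which is also the average of \eqref{eq:design} over $i$:
\begin{equation}\label{eq:sub}
(1-h)(1-\lambda/\mu)=1-k/n .
\end{equation}
Assumption~\ref{asm} holds as soon as $k\ge\df(\hb_{I,\mu})+\max_i\|\phi_i\|^2/(\kappa\mu)$, however large $n$ is.

\item \textbf{Bootstrap with $k\le n$ draws.}
Here $\nu$ is Poisson with mean $k/n$, which meets the moment condition with an absolute constant, and $\varepsilon\lesssim k^{-1/2}$ (Appendix~\ref{app:exch}).

\item \textbf{Non-diagonal weights.}
Suppose $W^\top W=U\diag(w)U^\top$, with $U$ orthogonal and independent of $w$.
The results then apply, conditionally on $U$, to the data $(U^\top\Phi,U^\top y)$.
This covers subsampled orthogonal transforms and orthogonally invariant sketches.
\end{itemize}

Under a spectral gap condition of the kind used in \cite{DP}, the subsampling path extends to $\lambda\le0$.
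Call a sequence of problems \emph{regular at $\mu$} if $\delta\to0$ and the residuals are uniformly square integrable.
Write $\lambda(\mu)$ for the solution of \eqref{eq:sub}, and $\lambda^+_{\min}$ for the smallest positive eigenvalue.

\begin{proposition}[Zero and negative penalties]\label{prop:zero}
Sample $k\ge n/\kappa$ points without replacement.
Fix $\mu>0$, let $c$ be a unit vector, and suppose $\|G\|\le\kappa$ and $\|y\|_n\le\kappa$.
\begin{enumerate}
\item[(a)] Suppose the problems are regular at $\mu$, $k/n-h\to0$, and $\lambda^+_{\min}(G_W)\ge1/\kappa$ with probability tending to one.
Then $c^\top(\hb_{W,0}-\hb_{I,\mu})\to0$ in probability.
\item[(b)] Suppose the problems are regular at every $\mu'\ge\mu$, and $\inf_{\mu'\ge\mu}\lambda(\mu')+\lambda^+_{\min}(G_W)\ge1/\kappa$ with probability tending to one.
Then $c^\top(\hb_{W,\lambda(\mu)}-\hb_{I,\mu})\to0$ in probability, whatever the sign of $\lambda(\mu)$.
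\end{enumerate}
\end{proposition}

\subsection{Examples of feature matrices}\label{sec:features}

\emph{(1) Independent features.}
The coordinates of a neural representation are dependent, so we assume independence only across observations.

\begin{proposition}[Defect of i.i.d.\ features]\label{prop:iid}
Let the $\phi_i$ be i.i.d.\ with $\E(x^\top\phi_1)^4\le M_4\|x\|^4$ for all $x$.
Put $Q=\sup_{\|A\|\le1}\Var(\phi_1^\top A\phi_1)$.
Then
\[
\E[h^2\dd^2]\le\frac{Q}{n^2\mu^2},\qquad\E[h^3\doff^2]\le\frac{M_4^2p^2}{n^3\mu^4}.
\]
\end{proposition}

Suppose that $p=O(n)$, that $\mu$ is fixed and that $h$ is bounded below.
Bounded fourth moments then give $\doff=O_{\mathbb P}(n^{-1/2})$, so Theorem~\ref{thm:local}(b) needs no concentration of quadratic forms.
If also $Q=O(p)$, as for linear features, then $\delta=O_{\mathbb P}(n^{-1/2})$.

Independence alone does not give the scalar path.
If each standard Gaussian feature vector is multiplied by an independent $\Ber(1/2)$ variable, about half of the $H_{ii}$ vanish.
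Then $\delta^2\ge1/2-o(1)$, and Corollary~\ref{cor:iff}(ii) fails.

\emph{(2) Tight frames.}
When $G$ is a projection, the condition $\delta\to0$ does not depend on $\mu$, and we obtain a statement about the whole spectrum.

\begin{proposition}[MANOVA spectra]\label{prop:frames}
Let $P$ be a sequence of real $n\times n$ orthogonal projections with $\tr[P]/n\to\beta\in(0,1)$.
Let $W$ be diagonal with i.i.d.\ $\Ber(\alpha)$ entries, where $\alpha\in(0,1)$.
The empirical spectral law of $WPW$ converges weakly in probability to the MANOVA law $\Ber(\alpha)\boxtimes\Ber(\beta)$ if and only if
\[
\frac1n\sum_i(P_{ii}-\beta)^2+\frac1n\sum_{i\ne j}P_{ij}^4\to0 .
\]
\end{proposition}

For deterministic frames, \cite[Theorem 1.9]{Kun} requires $\max_{i,j}|(P-\beta I)_{ij}|\le n^{-1/2+o(1)}$, and it also covers complex frames.
In the real case, Proposition~\ref{prop:frames} shows that $o(1)$ is enough.

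\section{Prediction risk of ensembles}\label{sec:risk}

Let $(\phi_0,y_0)$ have any square integrable test distribution.
Put $\Sigma_0=\E[\phi_0\phi_0^\top]$ and $\cR(\beta)=\E(y_0-\phi_0^\top\beta)^2$.
Let $\hb_{W_{1:M},\lambda}$ be the average of the estimators for $M$ independent copies of $W$.

\begin{theorem}[Finite-sample risk equivalence]\label{thm:risk}
In the setting of Theorem~\ref{thm:main},
\[
\E\Bigl(\cR(\hb_{W_{1:M},\lambda})^{1/2}-\cR(\hb_{I,\mu})^{1/2}\Bigr)^2\lesssim\frac{\|\Sigma_0\|}{\mu}\Bigl\{B^2\delta^2+r(B)^2+\frac{\|y\|_n^2}{M}\Bigr\}.
\]
In the setting of Theorem~\ref{thm:local}(b), the same bound holds with $\doff$ in place of $\delta$.
\end{theorem}

\section{Limitations and outlook}

The theorem of \cite{DP} is stated for any weight matrix that satisfies the freeness assumption, with almost sure convergence.
We require independent or exchangeable weights in some orthonormal basis, and we prove moment bounds and convergence in probability.
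Nonpositive $\lambda$ is treated only for subsampling and without a rate, and we do not treat $\mu\le0$.

Our constants come from Gr\"onwall's inequality and are exponential in a power of $\kappa$.
The bounds therefore identify rates, but are not sharp numerically.
It would be useful to have polynomial dependence on $\kappa$.
It would also be useful to find the exact coefficient of $1/M$ in Theorem~\ref{thm:risk}, which \cite{DP} compute under freeness.

\appendix
\section*{Appendix}

Appendix~\ref{app:bg} fixes notation and collects elementary identities.
Appendix~\ref{app:paths} proves the results of Section~\ref{sec:paths}.
It relies on three lemmas, which are proved in Appendix~\ref{app:lemmas} using only Appendix~\ref{app:bg}.
Appendix~\ref{app:risk} proves Theorem~\ref{thm:risk}.

\section{Technical background}\label{app:bg}

\subsection{Leave-one-out identities}

Let $Z=\Phi/\sqrt{n\lambda}$, with rows $z_i^\top$, so that $\|z_i\|^2\le\kappa$.
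Fix a unit vector $c$.
For $v\in[0,\infty)^n$ define
\[
R=(I+Z^\top\diag(v)Z)^{-1},\quad b=RZ^\top\diag(v)y,\quad K=ZRZ^\top,\quad u=ZRc,\quad e=y-Zb .
\]
We display the argument $v$ when needed.
The ridge estimator with weights $v$ is $b(v)/\sqrt{n\lambda}$.
Its degrees of freedom are $\df(v)=\sum_iv_iK_{ii}=\tr[I-R]$.

A superscript $(l)$ means that $v_l$ has been set to zero, and $(ij)$ means that both $v_i$ and $v_j$ have.
Put $g_l=K^{(l)}_{ll}\in[0,\kappa]$, and note that $|K_{ij}|\le\kappa$.
If $x$ denotes $u$, $e$ or a column of $K$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
x_l=\frac{x_l^{(l)}}{1+v_lg_l},\qquad x_i=x_i^{(l)}-v_lK_{il}^{(l)}x_l .
\end{equation}
We have $RZ^\top\diag(v)ZR=R-R^2$, and the ridge objective at $b$ is at most its value at $0$.
Hence
\begin{equation}\label{eq:ward}
\sum_jv_jK_{ij}^2\le\kappa,\qquad\sum_jv_ju_j^2\le1,\qquad\|b\|^2+\sum_jv_je_j^2\le\sum_jv_jy_j^2 .
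\end{equation}
Subtracting the normal equations for two weight vectors gives
\begin{equation}\label{eq:diff}
c^\top(b(v)-b(v'))=\sum_i(v_i-v_i')\,u_i(v)\,e_i(v').
\end{equation}

\subsection{Effective weights}\label{app:eff}

Let the $w_i$ be independent, with means $\bar w_i$ and laws as in Assumption~\ref{asm}.
Jensen's and Markov's inequalities, applied to the size-biased law, give
\begin{equation}\label{eq:mom}
\E w_i^q\le\kappa\bar w_i\quad(1\le q\le8),\qquad\bar w_i\le\kappa,\qquad\E[w_i;\,w_i\le2\kappa]\ge\bar w_i/2 .
\end{equation}
Choose any numbers $\gamma_i\in[0,\kappa]$, and put $f_i(x)=x/(1+\gamma_ix)$.
Define $a=(a_1,\dots,a_n)$ by
\begin{equation}\label{eq:a}
f_i(a_i)=\E f_i(w_i).
\end{equation}
By concavity and \eqref{eq:mom}, $\bar w_i\lesssim f_i(a_i)\le a_i\le\bar w_i$.
The variables
\[
\tau_i=f_i(w_i)-f_i(a_i),\qquad t_i=\frac{w_i-a_i}{1+\gamma_iw_i}=(1+\gamma_ia_i)\tau_i
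\]
are centered, and $|\tau_i|\le|t_i|\le w_i+a_i$.
As functions of $v$, define $m_i=f_i(v_i)\le v_i$, $\sigma_i=g_i-\gamma_i$, and
\begin{gather*}
D_i=K_{ii}-\frac{\gamma_i}{1+\gamma_iv_i}=\frac{\sigma_i}{(1+g_iv_i)(1+\gamma_iv_i)},\\
\psi_i=D_i^2+\sum_{j\ne i}m_jK_{ij}^4,\qquad\Psi=\sum_im_i\psi_i .
\end{gather*}
Note that $\sigma_i$ does not depend on $v_i$, and that $|D_i|\le|\sigma_i|\le\kappa$.
At $v=w$, the first identity in \eqref{eq:loo} can be rewritten as
\begin{equation}\label{eq:split}
(w_i-a_i)x_i=t_ix_i^{(i)}-t_iw_i\sigma_ix_i .
\end{equation}
The first term on the right has mean zero.

\section{Proofs in Section~\ref{sec:paths}}\label{app:paths}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $a=\lambda/\mu$, and write $a$ also for the constant vector with this entry.
The estimator with weights $a$ is $\hb_{I,\mu}$, and $K(a)=H/a$.
In particular $H_{ii}=ag_i(a)/(1+ag_i(a))$.

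Let $\gamma$ be as in \eqref{eq:S}.
The path equation says that $a\gamma/(1+a\gamma)=h$.
Since $h\le\max_iH_{ii}$, we get $\gamma\le\kappa$ and $h\le a\kappa$.
With $\gamma_i=\gamma$ for all $i$, both sides of \eqref{eq:a} equal $h/\gamma$.
So we are in the setting of Appendix~\ref{app:eff}, with $D_i(a)=(H_{ii}-h)/a$.
Consequently,
\begin{equation}\label{eq:psi0}
\Psi(a)\le\frac1a\sum_i(H_{ii}-h)^2+\frac1{a^2}\sum_{i\ne j}H_{ij}^4\le\kappa^3\,na\,\delta^2 .
\end{equation}
Now apply Lemma~\ref{lem:est}, and use $n\lambda=na\mu$, $na\asymp k$ and $\rho(B)=\sqrt{na}\,r(B)$. \qed

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:iff}}

We keep the notation of Appendix~\ref{app:main}.
Now $a\asymp h\asymp\bar w\asymp1$, and $\|K(v)\|\le\|Z\|^2\le\kappa$ for every $v$.
Quantities without an argument are evaluated at $w$.
Put $V=\sum_i\E\sigma_i^2$.

\emph{Step 1: $V\asymp n\delta^2$.}
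The upper bound follows from Lemma~\ref{lem:prop} and \eqref{eq:psi0}.
For the lower bound, let $N=\E K-K(a)$.
The resolvent identity gives $K-K(a)=-K(a)\diag(w-a)K$.
Applying \eqref{eq:split} to the columns of $K$, we obtain
\[
N=K(a)\,\E[\diag(t_iw_i\sigma_i)K],\qquad\text{so}\qquad\|N\|_F^2\le\kappa^4\sum_i\E[t_i^2w_i^2]\,\E\sigma_i^2\lesssim V .
\]
By \eqref{eq:a}, $\E[\gamma/(1+\gamma w_i)]=\gamma/(1+\gamma a)$.
Hence $D_i(a)=\E D_i-N_{ii}$, and $\sum_iD_i(a)^2\lesssim V$.

For $j\ne i$, \eqref{eq:loo} gives
\[
g_i=K_{ii}^{(ij)}-\frac{w_j}{1+qw_j}(K_{ij}^{(ij)})^2,\qquad q=K_{jj}^{(ij)}\in[0,\kappa].
\]
For fixed $q\in[0,\kappa]$ and an independent copy $w_j'$ of $w_j$,
\[
\Cov\Bigl(w_j,\frac{w_j}{1+qw_j}\Bigr)=\frac12\,\E\frac{(w_j-w_j')^2}{(1+qw_j)(1+qw_j')}
\ge\frac{2\Var(w_j)^2}{\E[(w_j-w_j')^2(1+\kappa w_j)(1+\kappa w_j')]}\gtrsim1,
\]
by Cauchy--Schwarz.
Therefore $-\Cov(w_j,\sigma_i)\gtrsim\E(K_{ij}^{(ij)})^2\ge(\E K_{ij})^2$.
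Bessel's inequality for the orthogonal variables $w_j-\bar w$ now gives $\sum_{j\ne i}(\E K_{ij})^4\lesssim\E\sigma_i^2$.
Since $|N_{ij}|\le2\kappa$, we get $\sum_{i\ne j}K_{ij}(a)^4\lesssim V+\|N\|_F^2\lesssim V$.
Together with the diagonal bound, this proves $n\delta^2\lesssim V$.

\emph{Step 2: a sum of squares.}
Let $\theta=\E[w_1(1+\gamma w_1)^{-2}]/\E[(1+\gamma w_1)^{-2}]$.
Then $0\le\theta\le\bar w\le\kappa$, because $(1+\gamma x)^{-2}$ is decreasing in $x$.
We have
\[
(\theta-w_i)D_i=\frac{\sigma_i(\theta-w_i)}{(1+\gamma w_i)^2}\cdot\frac{1+\gamma w_i}{1+g_iw_i},\qquad
\frac{1+\gamma w_i}{1+g_iw_i}=\frac{1+\gamma\theta}{1+g_i\theta}+\frac{\sigma_i(\theta-w_i)}{(1+g_iw_i)(1+g_i\theta)} .
\]
By the choice of $\theta$, the first summand contributes zero after averaging over $w_i$.
Thus
\[
\E[(\theta-w_i)D_i]=\E\frac{\sigma_i^2(\theta-w_i)^2}{(1+\gamma w_i)^2(1+g_iw_i)(1+g_i\theta)}\asymp\E\sigma_i^2 .
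\]
For the lower bound we used $\E[(\theta-w_i)^2(1+\kappa w_i)^{-3}]\gtrsim1$.
This follows from Cauchy--Schwarz and $\E(\theta-w_i)^2\ge\Var(w_i)$.

Let $\Delta=\E R-R(a)$.
The Woodbury identity gives $\Delta=\lambda Z^\top\cE Z$.
Since $\sum_iD_i(a)=0$,
\begin{equation}\label{eq:two}
\sum_i\E D_i=\tr[Z\Delta Z^\top]=\frac{\tr[G^2\cE]}{\lambda},\qquad
-\sum_i\E[w_iD_i]=nh-\E\df(w)=\tr\Delta=\tr[G\cE].
\end{equation}
Hence $\tr[(G+\theta G^2/\lambda)\cE]=\tr[(I+\theta Z^\top Z)\Delta]\asymp V$, which proves \eqref{eq:trace}.

\emph{Step 3: a bad response.}
Let $T$ be the matrix of the linear map $y\mapsto\E b(w)-b(a)$.
Then $TZ=-\Delta$.
As $\|Z\|_F^2\le\kappa n$,
\[
n\delta^2\lesssim-\tr[Z(I+\theta Z^\top Z)T]\lesssim\sqrt n\,\|T\|_F\le\sqrt n\,\|T(I-H)^{-1}\|_F .
\]
Averaging over signs yields $e\in\{\pm1\}^n$ with $\|T(I-H)^{-1}e\|\ge\|T(I-H)^{-1}\|_F$.
Take $y=(I-H)^{-1}e$ and divide by $\sqrt{n\lambda}$.
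This proves the lower bound in \eqref{eq:lower}.
The upper bound is \eqref{eq:bias} with $B=1$.

\emph{The corollary.}
Here $k\asymp n$ and $\lambda\asymp\mu$.
By \eqref{eq:est}, (i) implies (ii).
Suppose (ii) holds.
Take $y$ from Step 3, and take $c$ in the direction of its bias.
The variables in (ii) are bounded in $L^2$, by \eqref{eq:est} with $B=0$.
So their means tend to zero, which gives (i).
By \eqref{eq:trace}, (iii) implies (i).
Finally, both sums in \eqref{eq:two} are $O(\sqrt{nV})=O(n\delta)$, so (i) implies (iii). \qed

\subsection{Proof of Theorem~\ref{thm:local}}

(a) Let $a(\gamma)$ be defined by \eqref{eq:a}.
The map $\gamma\mapsto(g_i(a(\gamma)))_{i\le n}$ is continuous from $[0,\kappa]^n$ to itself, so it has a fixed point by Brouwer's theorem.
We have $H^A_{ij}=\sqrt{a_ia_j}K_{ij}(a)$ and $H^A_{ii}=a_ig_i(a)/(1+a_ig_i(a))$.
By \eqref{eq:S}, the system in (a) therefore says exactly that \eqref{eq:a} holds with $\gamma_i=g_i(a)$.
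This proves existence.

For any solution, this choice of $\gamma_i$ gives $D_i(a)=0$.
Hence $\Psi(a)\le\sum_{i\ne j}a_ia_jK_{ij}(a)^4=\delta^2\tr A$.
Since $\tr A\asymp k$, Lemma~\ref{lem:est} gives the bounds.

(b) Let $a_i=a=\lambda/\mu$ and $\gamma_i=g_i(a)$.
Equation \eqref{eq:a} reads $\pi_i/(1+\gamma_i)=a/(1+a\gamma_i)$, that is, $\pi_i=H_{ii}+a(1-H_{ii})$.
This is \eqref{eq:design}.
Again $D_i(a)=0$, and $h\le a\kappa$ gives $\Psi(a)\le\kappa^3na\,\doff^2$.
Lemma~\ref{lem:est} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exch}}\label{app:exch}

Let $w'$ be i.i.d.\ with law $\nu$.
The distance $\cW_1$ is the $L^1$ distance between distribution functions, and $\nu((x,\infty))\le\bar w\min(x^{-1},\kappa x^{-8})$.
Hence
\begin{equation}\label{eq:w1}
\E\cW_1(\nu_{w'},\nu)\le\int_0^\infty\sqrt{\nu((x,\infty))/n}\,dx\lesssim\bar w\,k^{-1/2}.
\end{equation}
Couple $w$ and $w'$ by sorting both and then applying one common, independent, uniform permutation.
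This preserves both laws.
Lemma~\ref{lem:perm} and \eqref{eq:w1} give
\[
\frac{\E|c^\top(b(w)-b(w'))|}{\sqrt{n\lambda}}\lesssim\frac{\|y\|_n}{\sqrt\mu}(\varepsilon+k^{-1/2}),\qquad
\E\sum_i|w_i-w_i'|\lesssim k(\varepsilon+k^{-1/2}).
\]
By the resolvent identity, $R(w)-R(w')$ has trace norm at most $\kappa\sum_i|w_i-w_i'|$.
Both bounds now follow from Theorem~\ref{thm:main} for $w'$.

In the setting of Corollary~\ref{cor:iff}, we have $y=(I+G/\mu)e$, so $\|y\|_n\lesssim\|e\|_n$.
The traces in (iii) are $\tr\Delta$ and $\lambda\tr[Z\Delta Z^\top]$, where $\Delta=\E R-R(a)$.
The estimates above therefore show that each of (ii) and (iii) holds for $w$ if and only if it holds for $w'$.

For the bootstrap, an i.i.d.\ Poisson vector $w'$ is obtained by using $k'\sim\mathrm{Poisson}(k)$ draws from the same sequence instead of $k$.
Then $\E\sum_i|w_i-w'_i|=\E|k'-k|\le\sqrt k$.
With \eqref{eq:w1}, this gives $\varepsilon\lesssim k^{-1/2}$. \qed

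\subsection{Proof of Proposition~\ref{prop:zero}}

Here constants may also depend on $\mu$, and we index estimators by the sampled set $S$.

(a) Note that $1-h\ge\mu/(\kappa+\mu)$, so $n-k\gtrsim n$ for large $n$.
Fix a small $\eta>0$, and form $S'$ by adding $\ell=\lceil\eta n\rceil$ uniformly chosen new points to $S$.
The path value for $S'$ is $\lambda'=\mu\{(k+\ell)/n-h\}/(1-h)\asymp\eta$.
By Theorem~\ref{thm:exch}, $c^\top(\hb_{S',\lambda'}-\hb_{I,\mu})\to0$ in probability.

Let $\mathcal G$ be the gap event, which depends only on $S$.
On $\mathcal G$, the singular value decomposition gives $\|\hb_{S,\lambda'}-\hb_{S,0}\|\lesssim\eta$ and $\|\hb_{S,\lambda'}\|\lesssim1$.
In the notation of Appendix~\ref{app:bg} with penalty $\lambda'$, it follows that $\|e(S)\|^2\lesssim n$ on $\mathcal G$.

Given $S'$, the set $S'\setminus S$ is uniform in $S'$.
Given $S$, it is uniform in the complement of $S$.
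With \eqref{eq:ward}, these facts give
\[
\E\sum_{i\in S'\setminus S}u_i(S')^2\le\frac\ell{k+\ell}\lesssim\eta,\qquad
\E\Bigl[\sum_{i\in S'\setminus S}e_i(S)^2;\,\mathcal G\Bigr]\lesssim\eta n .
\]
By \eqref{eq:diff} and Cauchy--Schwarz, $\E[|c^\top(\hb_{S',\lambda'}-\hb_{S,\lambda'})|;\,\mathcal G]\lesssim\eta\sqrt n/\sqrt{n\lambda'}\lesssim\sqrt\eta$.
Let $n\to\infty$ and then $\eta\to0$.

(b) We use analytic continuation, as is customary for negative penalties \cite{LPJBT}.
Put $\mu_1=\max(\mu,2\kappa^2)$ and $J=[\mu_1,\mu_1+1]$.
On $J$ we have $h\le1/(2\kappa)$, and hence $\lambda(\cdot)\ge\kappa$.
By Theorem~\ref{thm:exch}, $F_n(\zeta)=c^\top(\hb_{S,\lambda(\zeta)}-\hb_{I,\zeta})$ tends to zero in probability for each $\zeta\in J$.

The function $\lambda(\zeta)=\zeta-(n-k)/\tr[(G+\zeta I)^{-1}]$ is analytic on $\operatorname{Re}\zeta>0$ and locally bounded there, uniformly in $n$.
So, on the event in the hypothesis, $F_n$ is analytic and uniformly bounded on a fixed connected neighborhood of $[\mu,\mu_1+1]$.
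Set $F_n=0$ off this event.
Every subsequence has a further subsequence along which $F_n\to0$ almost surely at all rational points of $J$.
Along it, Vitali's theorem gives $F_n(\mu)\to0$ almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}

For $i,j\in\{1,2\}$, put $q_{ij}=\phi_i^\top(\sum_{l\ge3}\phi_l\phi_l^\top+n\mu I)^{-1}\phi_j$.
The leading $2\times2$ block of $H$ is $I-(I+q)^{-1}$, and $\det(I+q)\ge1$.
Hence $|H_{11}-H_{22}|\le|q_{11}-q_{22}|$ and $|H_{12}|\le|q_{12}|$.
Conditioning on the other rows gives
\[
\E(q_{11}-q_{22})^2\le\frac{2Q}{(n\mu)^2},\qquad
\E q_{12}^4\le\frac{M_4\,\E\|\phi_2\|^4}{(n\mu)^4}\le\frac{M_4^2p^2}{(n\mu)^4}.
\]
Now use exchangeability and the identity $h^2\dd^2=(2n^2)^{-1}\sum_{i,j}(H_{ii}-H_{jj})^2$. \qed

\subsection{Proof of Proposition~\ref{prop:frames}}

Take $G=P$, so that $H=P/(1+\mu)$, and fix $\lambda>0$.
The path equation $(1-h)(1-\lambda/\mu)=1-\alpha$ has a unique root $\mu_n>\lambda$.
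This root converges, and so $h\to h_\lambda\in(0,\min(\alpha,\beta))$.
Theorems~\ref{thm:main} and \ref{thm:converse} apply with a fixed $\kappa$, and the stated condition is equivalent to $\delta\to0$.

By \eqref{eq:S}, a law $\xi$ satisfies $\int x/(x+\lambda)\,d\xi=h$ exactly when $\cS_\xi(-h)=(1-h)/(\lambda h)$.
For $\xi=\Ber(\alpha)\boxtimes\Ber(\beta)$, we have $\cS_\xi=\cS_{\Ber(\alpha)}\cS_{\Ber(\beta)}$ on $(-\min(\alpha,\beta),0)$ \cite{BV}.
At $-h_\lambda$ the two factors are $\mu/\lambda$ and $(1-h_\lambda)/(\mu h_\lambda)$, where $\mu=\lim\mu_n$.
Hence $h_\lambda=\int x/(x+\lambda)\,d\xi$.

All spectra lie in $[0,1]$.
Convergence to $\xi$ is therefore equivalent to $\df(\hb_{W,\lambda})/n\to h_\lambda$ in probability for every $\lambda>0$.
If $\delta\to0$, this follows from \eqref{eq:df}.
Conversely, it implies $\tr[G\cE]/n\to0$, by \eqref{eq:two} and bounded convergence.
Since $G^2=G$, \eqref{eq:trace} then gives $\delta\to0$. \qed

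\subsection{Technical lemmas}\label{app:lemmas}

\begin{lemma}[Propagation of the defect]\label{lem:prop}
In the setting of Appendix~\ref{app:eff},
\[
\sum_i\bar w_i\,\E\sigma_i(w)^2\lesssim\E\Psi(w)\lesssim\Psi(a).
\]
\end{lemma}

\begin{proof}
On $\{w_i\le2\kappa\}$ we have $m_iD_i^2\gtrsim w_i\sigma_i^2$.
The first inequality follows from this, \eqref{eq:mom}, and the independence of $\sigma_i$ and $w_i$.

For the second, regard $\Psi$ as a function of $(m_1,\dots,m_n)$, and define
\[
\Theta_l=\psi_l+\sum_{i\ne l}m_iK_{il}^2\psi_i .
\]
By \eqref{eq:ward},
\begin{equation}\label{eq:theta}
\sum_lm_l\Theta_l\le(1+\kappa)\Psi .
\end{equation}

\emph{Step 1: second derivatives.}
We claim that
\begin{equation}\label{eq:second}
|\partial^2\Psi/\partial m_l^2|\lesssim(1+v_l)^6\,\Theta_l^{(l)} .
\end{equation}
Fix the other coordinates.
Write $v=v_l$ and $m=m_l$, and let primes denote derivatives in $m$.
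For $i,j\ne l$, put $L_i=K_{il}^{(l)}$ and $J_{ij}=K_{ij}^{(l)}$.
Then
\[
\Theta_l^{(l)}=\sigma_l^2+\sum_{i\ne l}m_iL_i^4+\sum_{i\ne l}m_iL_i^2\psi_i^{(l)} .
\]
Let $\varphi=v/(1+vg_l)=m/(1+m\sigma_l)$ and $\chi=1/(1+vg_l)=1-g_l\varphi$.
We have $(1+m\sigma_l)^{-1}=(1+v\gamma_l)/(1+vg_l)\le1+\kappa v$, and so
\begin{equation}\label{eq:varphi}
0\le\varphi\le v,\qquad|\varphi'|\lesssim(1+v)^2,\qquad|\varphi''|\lesssim|\sigma_l|(1+v)^3 .
\end{equation}
We treat the three kinds of terms in $\Psi$ in turn.

The terms that contain the index $l$ add up to
\[
m\chi^2(1-\gamma_lm)^2\,\sigma_l^2+2m\chi^4\sum_{i\ne l}m_iL_i^4 .
\]
Both $\chi$ and $1-\gamma_lm$ lie in $(0,1]$.
By \eqref{eq:varphi}, the second derivative of this expression is $O((1+v)^5\Theta_l^{(l)})$.

For $i\ne l$, \eqref{eq:loo} gives $D_i=D_i^{(l)}-\varphi L_i^2$.
Therefore
\[
|(D_i^2)''|\lesssim(1+v)^4\bigl\{L_i^4+|\sigma_lD_i^{(l)}|L_i^2\bigr\}\le(1+v)^4\bigl\{L_i^4+\sigma_l^2L_i^2+(D_i^{(l)})^2L_i^2\bigr\}.
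\]
Multiply by $m_i$ and sum over $i\ne l$.
Since $\sum_{i\neq l}m_iL_i^2\le\kappa$ by \eqref{eq:ward}, the result is $O((1+v)^4\Theta_l^{(l)})$.

For distinct $i,j\ne l$, \eqref{eq:loo} gives $K_{ij}=J_{ij}-\varphi L_iL_j$.
Therefore
\begin{align*}
|(K_{ij}^4)''|&\lesssim(1+v)^6\bigl\{J_{ij}^2L_i^2L_j^2+L_i^4L_j^4+|\sigma_lJ_{ij}^3L_iL_j|\bigr\}\\
&\lesssim(1+v)^6\bigl\{J_{ij}^4L_j^2+L_i^4L_j^2+\sigma_l^2L_i^2J_{ij}^2\bigr\}.
\end{align*}
The second line uses $J_{ij}^2L_i^2\le J_{ij}^4+L_i^4$, $|L_j|\le\kappa$ and $|\sigma_lJ_{ij}^3L_iL_j|=|J_{ij}^2L_j|\,|\sigma_lJ_{ij}L_i|$.
Multiply by $m_im_j$ and sum.
By \eqref{eq:ward}, the three terms in braces contribute at most
\[
\sum_{j\ne l}m_jL_j^2\psi_j^{(l)},\qquad\kappa\sum_{i\ne l}m_iL_i^4,\qquad\kappa^2\sigma_l^2,
\]
respectively.
This proves \eqref{eq:second}.

\emph{Step 2: restoring the weight $v_l$.}
Suppose $v_l\le2\kappa$, so that $\chi\asymp1$ and $\varphi\lesssim1$.
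The formulas of Step 1 give $\psi_l^{(l)}\lesssim\psi_l$ and $L_i^2\lesssim K_{il}^2$.
They also give $\psi_i^{(l)}\lesssim\psi_i+L_i^4$ for $i\ne l$, because $\sum_{j\ne l}m_jL_j^4\le\kappa^3$.
Finally, $\sum_{i\ne l}m_iL_i^6\le\kappa^2\psi_l^{(l)}$.
Hence
\begin{equation}\label{eq:restore}
\Theta_l^{(l)}\lesssim\Theta_l\qquad\text{whenever }v_l\le2\kappa .
\end{equation}

\emph{Step 3: interpolation.}
For $s\in[0,1]$, define $v(s)$ by $m_i=f_i(a_i)+s\tau_i$.
Its coordinates are independent, $v_i(s)$ lies between $a_i$ and $w_i$, and $v(0)=a$, $v(1)=w$.
The first derivatives of $\Psi$ are dominated by a polynomial of degree four in $w$, so we may differentiate under the expectation:
\[
\frac d{ds}\E\Psi(v(s))=\sum_l\E\Bigl[\tau_l\frac{\partial\Psi}{\partial m_l}\Bigr].
\]
Since $\tau_l$ is centered, we may subtract from $\partial\Psi/\partial m_l$ its value at $m_l=f_l(a_l)$.
The quantity $\Theta_l^{(l)}$ is independent of $w_l$.
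So the mean value theorem, \eqref{eq:second} and \eqref{eq:mom} give
\[
\Bigl|\E\Bigl[\tau_l\frac{\partial\Psi}{\partial m_l}\Bigr]\Bigr|\lesssim s\,\E[\tau_l^2(1+w_l+a_l)^6]\;\E\Theta_l^{(l)}\lesssim s\bar w_l\,\E\Theta_l^{(l)} .
\]
On $\{w_l\le2\kappa\}$ we have $v_l(s)\le2\kappa$ and $m_l\ge sf_l(w_l)\gtrsim sw_l$.
By \eqref{eq:mom} and \eqref{eq:restore},
\[
s\bar w_l\,\E\Theta_l^{(l)}\le2\,\E[sw_l\Theta_l^{(l)};\,w_l\le2\kappa]\lesssim\E[m_l\Theta_l].
\]
Summing over $l$ and using \eqref{eq:theta}, we obtain $|\frac d{ds}\E\Psi|\lesssim\E\Psi$.
Gr\"onwall's inequality completes the proof.
\end{proof}

\begin{lemma}[From the defect to the estimator]\label{lem:est}
In the setting of Appendix~\ref{app:eff}, put $k=\sum_i\bar w_i$, $\rho(B)^2=\sum_ia_i(|e_i(a)|-B)_+^2$ and $X=c^\top(b(w)-b(a))$.
Then
\begin{gather*}
(\E X^2)^{1/2}\lesssim B\sqrt{1+\Psi(a)}+\rho(B),\qquad|\E X|\lesssim B\sqrt{\Psi(a)}+\rho(B),\\
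\E|\df(w)-\df(a)|\lesssim\sqrt{k(1+\Psi(a))}.
\end{gather*}
\end{lemma}

\begin{proof}
Quantities without an argument are evaluated at $w$.
For deterministic $\xi\in\RR^n$, let $X(\xi)=\sum_i\xi_i(w_i-a_i)u_i$.
By \eqref{eq:diff}, $X=X(e(a))$.
By \eqref{eq:mom}, \eqref{eq:loo} and \eqref{eq:ward},
\begin{equation}\label{eq:ucav}
\sum_i\bar w_i\,\E(u_i^{(i)})^2\lesssim\sum_i\E[w_iu_i^2;\,w_i\le2\kappa]\le1 .
\end{equation}

\emph{An $\ell_2$ bound.}
Cauchy--Schwarz gives
\[
X(\xi)^2\le2\sum_iw_i\xi_i^2\sum_jw_ju_j^2+2\sum_ia_i\xi_i^2\sum_ja_j(u_j^{(j)})^2 .
\]
By \eqref{eq:ward} and \eqref{eq:ucav}, $\E X(\xi)^2\lesssim\sum_ia_i\xi_i^2$.

\emph{An $\ell_\infty$ bound.}
Let $\|\xi\|_\infty\le1$.
By \eqref{eq:split}, $X(\xi)=X_1-X_2$, where
\[
X_1=\sum_i\xi_it_iu_i^{(i)},\qquad X_2=\sum_i\xi_it_iw_i\sigma_iu_i .
\]
Cauchy--Schwarz and \eqref{eq:ward} give $X_2^2\le\sum_it_i^2w_i\sigma_i^2$.
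Hence $\E X_2^2\lesssim\Psi(a)$ by Lemma~\ref{lem:prop}.

Next, $\E X_1=0$, and we claim that $\E X_1^2\lesssim1$.
The diagonal terms of $\E X_1^2$ sum to $O(1)$ by \eqref{eq:ucav}.
For $i\ne j$, put $d_{ij}=u_i^{(i)}-u_i^{(ij)}$.
By \eqref{eq:loo}, $|d_{ij}|\le w_j|K_{ij}^{(ij)}u_j^{(ij)}|$.
Averaging over $w_j$ gives $\E[t_it_ju_i^{(ij)}u_j^{(j)}]=0$, and averaging over $w_i$ gives $\E[t_it_jd_{ij}u_j^{(ij)}]=0$.
Therefore $\E[t_it_ju_i^{(i)}u_j^{(j)}]=\E[t_it_jd_{ij}d_{ji}]$.
The off-diagonal terms thus sum to at most
\[
\sum_{i\ne j}\E[|t_it_j|d_{ij}^2]\lesssim\sum_{i\ne j}\bar w_i\bar w_j\,\E(K_{ij}^{(ij)}u_j^{(ij)})^2 .
\]
On $\{w_i,w_j\le2\kappa\}$, \eqref{eq:loo} gives $|K_{ij}^{(ij)}|\lesssim|K_{ij}|$ and $|u_j^{(ij)}|\lesssim|u_i|+|u_j|$.
By \eqref{eq:mom}, the last sum is therefore at most a constant times $\E\sum_{i,j}w_iw_jK_{ij}^2(u_i^2+u_j^2)$.
This is at most $2\kappa$ by \eqref{eq:ward}, which proves the claim.

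Now write $e(a)$ as the sum of its truncation to $[-B,B]$ and a remainder.
Apply the $\ell_\infty$ bound to the first part and the $\ell_2$ bound to the second.
This gives both estimates for $X$.

\emph{Degrees of freedom.}
We have $\df(v)=\sum_i\gamma_im_i+\sum_iv_iD_i$, and so
\[
\df(w)-\df(a)=\sum_i\gamma_i\tau_i+\sum_iw_iD_i-\sum_ia_iD_i(a).
\]
The first sum is centered with variance $O(k)$.
The other two are $O(\sqrt{k\Psi(a)})$ in $L^1$, by Cauchy--Schwarz, $|D_i|\le|\sigma_i|$ and Lemma~\ref{lem:prop}.
\end{proof}

\begin{lemma}[Stability under a common permutation]\label{lem:perm}
Let Assumption~\ref{asm} hold, and put $k=n\bar w$.
Let $\omega,\omega'\in[0,\infty)^n$ be nondecreasing, and put $\eta=\{\cW_1(\nu_\omega,\nu)+\cW_1(\nu_{\omega'},\nu)\}/\bar w$.
For a uniform permutation $(I_1,\dots,I_n)$ of $1,\dots,n$, set $v_{I_j}=\omega_j$ and $v'_{I_j}=\omega_j'$.
Then $\sum_i|v_i-v_i'|\le k\eta$ and
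\[
\E|c^\top(b(v)-b(v'))|\lesssim\sqrt k\,\|y\|_n\,(\eta+1/k).
\]
\end{lemma}

\begin{proof}
Since the lists are sorted, $\sum_j|\omega_j-\omega_j'|=n\cW_1(\nu_\omega,\nu_{\omega'})\le k\eta$.
Also $\E\sum_iv_iy_i^2\le k(1+\eta)\|y\|_n^2$, and likewise for $v'$.

The function $q(x)=x/(1+2\kappa x)^2$ is $1$-Lipschitz and bounded by one.
By \eqref{eq:mom}, $\int q\,d\nu\ge c_1\bar w$ for some $c_1=c_1(\kappa)>0$.
If $\eta+1/k\ge c_1/2$, the claim follows from the bound on $\|b\|$ in \eqref{eq:ward}.
Otherwise $\sum_{l\ne j}q(\omega_l)\ge c_1k/2$ for every $j$, and likewise for $\omega'$.

Fix $j$, and let $x$ denote $u$ or $e$.
Let $\tilde v$ be $v$ with coordinate $I_j$ set to zero.
For $l\ne j$, let $\hat v$ be $\tilde v$ with coordinate $I_l$ also set to zero.
Exchanging $I_j$ and $I_l$ leaves $\hat v$ unchanged, so $x_{I_j}(\hat v)$ and $x_{I_l}(\hat v)$ have the same law.
By \eqref{eq:loo},
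\[
|x_{I_j}(v)|\le|x_{I_j}(\tilde v)|\le|x_{I_j}(\hat v)|+\kappa\omega_l|x_{I_l}(\tilde v)|,\qquad
|x_{I_l}(\hat v)|\le(1+\kappa\omega_l)|x_{I_l}(\tilde v)| .
\]
Hence $\E x_{I_j}(v)^2\le(1+2\kappa\omega_l)^2\,\E x_{I_l}(\tilde v)^2$.
Multiply by $q(\omega_l)$, sum over $l\ne j$, and apply \eqref{eq:ward} to $\tilde v$.
This gives $\E u_{I_j}(v)^2\lesssim1/k$.
The same argument for $v'$ gives $\E e_{I_j}(v')^2\lesssim\|y\|_n^2$.
By \eqref{eq:diff} and Cauchy--Schwarz,
\[
\E|c^\top(b(v)-b(v'))|\lesssim\sum_j|\omega_j-\omega_j'|\,\frac{\|y\|_n}{\sqrt k}\le\sqrt k\,\|y\|_n\,\eta .\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:risk}}\label{app:risk}

\subsection{Proof of Theorem~\ref{thm:risk}}

Minkowski's inequality gives $|\cR(\beta)^{1/2}-\cR(\beta')^{1/2}|\le\|\Sigma_0\|^{1/2}\|\beta-\beta'\|$.
By independence of the copies of $W$,
\[
\E\|\hb_{W_{1:M},\lambda}-\hb_{I,\mu}\|^2\le\|\E\hb_{W,\lambda}-\hb_{I,\mu}\|^2+M^{-1}\E\|\hb_{W,\lambda}\|^2 .
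\]
The first term is bounded by \eqref{eq:bias}, or by its version in Theorem~\ref{thm:local}(b).
In both settings $\bar w_i\asymp\lambda/\mu$.
So \eqref{eq:ward} gives $\E\|\hb_{W,\lambda}\|^2\le\sum_i\bar w_iy_i^2/(n\lambda)\lesssim\|y\|_n^2/\mu$. \qed

\begin{thebibliography}{99}\small
\bibitem{AF} G.~W. Anderson and B.~Farrell. Asymptotically liberating sequences of random unitary matrices. \emph{Adv. Math.} 255, 2014.
\bibitem{BV} H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{DLM} M.~Derezi\'nski, F.~Liang and M.~W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. \emph{NeurIPS}, 2020.
\bibitem{DP} J.-H. Du and P.~Patil. Implicit regularization paths of weighted neural representations. arXiv:2408.15784, 2024.
\bibitem{HZG} M.~Haikin, R.~Zamir and M.~Gavish. Random subsets of structured deterministic frames have MANOVA spectra. arXiv:1701.01211, 2017.
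\bibitem{KY} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{Kun} D.~Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.
\bibitem{LDD} T.~Lam, N.~D\"ornemann and H.~Dette. Central limit theorems for high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763, 2026.
\bibitem{LPJBT} D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk and R.~J. Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM J. Math. Data Sci.} 6, 2024.
\bibitem{LS} Y.~Liu and F.~Sch\"afer. Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765, 2026.
\bibitem{MO} D.~Malzahn and M.~Opper. An approximate analytical approach to resampling averages. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem{NGDL} C.~Niu, S.~Garg, M.~Derezi\'nski and Z.~Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.
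\bibitem{NLLM} C.~Niu, Z.~Liao, Z.~Ling and M.~W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.
\bibitem{PD} P.~Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. \emph{NeurIPS}, 2023.
\bibitem{Soven} P.~Soven. Coherent-potential model of substitutional disordered alloys. \emph{Phys. Rev.} 156, 1967.
\bibitem{vSW} P.~von Soosten and S.~Warzel. Non-ergodic delocalization in the Rosenzweig--Porter model. \emph{Lett. Math. Phys.} 109, 2019.
\bibitem{Yas} P.~Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} 21, 2016.
\end{thebibliography}

\end{document}
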